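# Can Noise Alone Explain Why Algorithms Outperform Humans?

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm can outperform a decision maker who already knows everything it knows, provided the decision maker's threshold is noisy. We ask when choices and outcomes rule out this explanation, with no restriction on the distribution of beliefs or of the noise. For an algorithm that sorts individuals into two risk groups, we give the complete answer in closed form. The decision maker must do at least as well as random within each group, and one explicit inequality must hold across the groups. The same conditions give a sharp test of equal treatment of two demographic groups. With more risk groups, no test that examines a bounded number of groups at a time is complete, and the question is NP-hard even though choices and outcomes are binary. So is computing the sharp lower bound on the value of AI assistance averaged over thresholds.

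## 1 Introduction

When an algorithm makes better pretrial release decisions than a judge, it is tempting to conclude that it has found something the judge missed. Another possibility is that the judge missed nothing and applies a standard that drifts from case to case (Kleinberg et al., 2018; Kahneman, Sibony and Sunstein, 2021). The two explanations call for different remedies. Showing the judge a risk score can help in the first case. In the second, the score tells the judge nothing new.

Agarwal, Hodson, Rambachan and Shang (2026), henceforth AHRS, provide a model in which both explanations can be stated. They use it to ask whether the human has information that the algorithm lacks, and the answer is simple: check whether choices and outcomes are correlated at some value of the algorithm's prediction. In this paper, we ask the reverse question. When do the data show that the algorithm has information that the human lacks?

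If the human's threshold is fixed, the answer is known from work on prediction mistakes. If it is unrestricted, the data never show this. We study the case in between, which AHRS call monotone choice behavior and which covers every threshold that varies independently of the case.

Our first result solves the problem for two risk groups. A noisy decision maker who knows what the algorithm knows can account for the data, up to ties, if and only if three explicit inequalities hold (Proposition 3.1). One consequence is that noise explains a great deal. Suppose a judge does no worse than random within each group and detains the riskier group more often. Then the data cannot establish that a binary risk flag would tell the judge anything, however badly the flag outperforms them.

Our second set of results shows that this simplicity ends at two groups. For every $n\ge3$, there are data on $n$ groups that reveal the algorithm's private information although no $n-1$ of the groups do (Proposition 4.1). In general the question is NP-hard, even when the data either fit exactly or miss by an inverse-polynomial margin (Proposition 4.2). The human's private information can thus be detected one group at a time, while the algorithm's may be visible only in all groups at once.

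**Related Literature:** Under a fixed threshold, our question is answered by the no-improving-switches conditions of Caplin and Martin (2015) and Rambachan (2024); see also Proposition 6.1(ii) of AHRS. Under monotone choice behavior, AHRS test the within-group condition in Proposition 3.1, and they numerically bound the value of assistance at one selection rate. Either exercise can refute the explanation we study, but AHRS do not characterize its testable content. Alur et al. (2023) test for the human's private information. Babichenko (2026) asks which of two strategic agents is better informed in a repeated setting.

In work on discrimination, Simoiu, Corbett-Davies and Goel (2017) estimate thresholds using parametric risk distributions. Gaebler and Goel (2024) allow noisy monotone decision rules and impose likelihood ratio orderings. Our test leaves the risk distributions unrestricted, although, unlike theirs, it does not sign the disparity.

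Formally, our model is a monotone latent variable model with two items and several populations. The within-group condition is the classical nonnegative covariance condition for such models (Holland and Rosenbaum, 1986). The characterization of Junker and Ellis (1997) uses infinitely many items. Convex hulls like ours also arise in anti-de Sitter geometry, where the width bound of Bonsante and Schlenker (2010) corresponds to the necessary condition $K\ge0$ below. Proposition 3.1 strictly strengthens that condition in our setting. Movahhedrad, Hasani Balyani and Mousavi Davoudi (2026) prove hardness and the insufficiency of subgroup checks for a different problem, comparing two observed scores across population mixtures. Our reduction starts from a satisfiability problem of de Berg and Khosravi (2012).

## 2 A Model of Noisy, Informed Decisions

### 2.1 Setting and Observable Data

We observe the joint distribution $P$ of a choice $C\in\{0,1\}$, an outcome $Y^*\in\{0,1\}$, and an algorithm's prediction $M$ with finite support $\mathcal M$. In the pretrial example, $C=1$ is release and $Y^*=1$ is misconduct. As in the theoretical analysis of AHRS, $P$ is known and every combination of $(C,M,Y^*)$ has positive probability.

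The individuals with $M=m$ form a *group*. The group's *table* $p_m=(a,b,c,d)$ lists its conditional probabilities:

| | $Y^*=0$ | $Y^*=1$ |
|---|---|---|
| Selected ($C=1$) | $a$ | $b$ |
| Not selected ($C=0$) | $c$ | $d$ |

Its outcome rate is $\mu(m)=b+d$ and its selection rate is $\pi(m)=a+b$. The outcome rates among the selected and the unselected are $\mu_1(m)=b/(a+b)$ and $\mu_0(m)=d/(c+d)$.

### 2.2 The Algorithm's Private Information

Following AHRS, a *threshold model* $Q$ adds the decision maker's prediction $H\in[0,1]$ and threshold $T\in(0,1]$, subject to
$$C=\mathbf 1\{H\le T\},\qquad T\perp\!\!\!\perp(M,Y^*)\mid H,\qquad Q(Y^*=1\mid H)=H .$$
It has *monotone choice behavior* if $\rho_Q(h):=Q(C=1\mid H=h)$ is nonincreasing. This holds whenever $T$ is independent of $(M,Y^*,H)$. Let $\mathcal Q^{\mathrm{MC}}(P)$ denote the models with monotone choice behavior that reproduce $P$, and write $R:=Q(Y^*=1\mid M,H)$.

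**Definition 1.** The algorithm is *redundant* under $Q$ if $R=H$ almost surely. Consider all models with monotone choice behavior, a redundant algorithm, and the observed distribution of $M$. Let $D(P)$ be the infimum of the total variation distance between $P$ and the data these models generate. The algorithm *has private information* if $D(P)>0$.

The algorithm is redundant, for example, when $H$ is the true risk given information that includes $M$. Using a distance makes the definition insensitive to ties, so that a verdict of private information survives small changes in the data.

The definition has a payoff interpretation. At a threshold $t$, the gain from observing the algorithm is
$$G_t(Q):=E_Q(t-R)_+-E_Q(t-H)_+\ \ge\ 0 .$$
This is the gain from AI assistance in AHRS, in their release-misconduct units.

**Lemma 1.** *For every $Q\in\mathcal Q^{\mathrm{MC}}(P)$,*
$$\int_0^1G_t(Q)\,dt=\tfrac12E_Q(R-H)^2\ \ge\ \tfrac12D(P)^2 .$$

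If the algorithm has private information, the data guarantee a positive average gain. If it does not, data arbitrarily close to $P$ are consistent with no gain at any threshold.

### 2.3 Compatible Tables

For $(h,g)\in[0,1]^2$, let
$$e(h,g):=\big((1-h)(1-g),\ h(1-g),\ (1-h)g,\ hg\big).$$
This is the table of individuals who have risk $h$ and are passed over with probability $g$, independently of their outcome. A *chain* is a subset of the square in which any two points satisfy $(h-h')(g-g')\ge0$. Its *hull* is the convex hull of the tables of its points. A family of tables is *compatible* if the hull of a single chain contains all of them.

**Lemma 2.** *$D(P)=0$ if and only if the tables $(p_m)_{m\in\mathcal M}$ are compatible. The same is true if monotone choice behavior is replaced by an independent threshold.*

The two other cases in AHRS provide benchmarks. A fixed threshold $t$ allows only points with $g=0$ and $h\le t$, or with $g=1$ and $h>t$. Up to ties, redundancy then amounts to the known condition $\max_m\mu_1(m)\le\min_m\mu_0(m)$. An unrestricted threshold imposes nothing: whenever the rates $\mu_0(m),\mu_1(m)$ are all distinct, one can take $H=\mu_C(M)$ and let $T$ be a suitable function of $H$.

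**Example: a noisy judge.** Two equally large groups have risks $1/4$ and $3/4$. The judge knows these risks and draws $T$ uniformly. The judge releases half of the defendants, with $P(C=1,Y^*=1)=3/16$. The algorithm achieves $1/8$ at the same release rate, and the fixed-threshold condition fails. Yet the algorithm is redundant. ▲

## 3 Detecting Private Information with Two Groups

Let the two tables be $p=(a,b,c,d)$ and $p'=(a',b',c',d')$. Define
$$\kappa:=ad-bc,\qquad \kappa':=a'd'-b'c' .$$
The condition $\kappa\ge0$ says that $\mu_1(m)\le\mu_0(m)$, so the decision maker does at least as well as random in the first group.

Now draw one individual from each group, and consider the events in which exactly one is selected and exactly one has the outcome. The decision maker sorts the pair correctly with probability $A:=ad'$ or $A':=a'd$, depending on who is selected. They sort it incorrectly with probability $B:=bc'$ or $B':=b'c$. Let
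$$K:=A+A'-B-B',\qquad L:=\max\{A,A'\}-\min\{B,B'\}.$$
Thus $K$ is a Kendall-type concordance across the two groups.

**Proposition 3.1.** *Suppose $|\mathcal M|=2$. The algorithm has no private information if and only if*
$$\kappa\ge0,\qquad \kappa'\ge0,\qquad KL\ \ge\ \kappa\kappa' . \tag{1}$$
*When (1) holds, both tables lie in the hull of a chain of at most four points, on which either $h$ or $g$ takes at most two values.*

The first two inequalities are the test that AHRS apply within deciles. The third is the only further restriction. A monotone decision maker sorts pairs correctly at least as often as incorrectly, which gives $K\ge0$. Proposition 3.1 shows that skill within both groups forces a strictly positive margin across them, and it gives the exact margin.

The proof of sufficiency is an explicit construction. For necessity, we push the two tables apart along the line joining them for as long as they remain compatible. At the limit, one of them must be a mixture of only two points of the chain, and that case can be settled algebraically.

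**Example: a rejection that simpler tests miss.** Let $p=(6,1,7,6)/20$ and $p'=(6,7,1,6)/20$. In units of $1/400$, we have $\kappa=\kappa'=29$, $K=22$ and $L=35$. The judge beats random selection in each group and in every mixture of the groups. The data therefore pass the AHRS test of monotone choice behavior whatever the group sizes. But $22\cdot35<29^2$, so the algorithm has private information. ▲

In this example, the judge releases the riskier group more often. With two groups, every rejection not already visible within a group has this feature.

**Corollary 3.1.** *Suppose $\mathcal M=\{m,m'\}$ and $\kappa,\kappa'\ge0$. If $(\mu(m)-\mu(m'))(\pi(m)-\pi(m'))\le0$, the algorithm has no private information.*

**Remark 3.1.** Nothing requires the groups to come from an algorithm. If they are demographic groups, compatibility means that one monotone rule, applied to accurate risk assessments, accounts for the treatment of both up to ties. Condition (1) is then the complete testable content of equal treatment with noise, given the two tables.

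## 4 Detecting Private Information with Many Groups

### 4.1 No Fixed Number of Groups Suffices

With more groups, condition (1) must hold for every pair. This is no longer enough, even when the selection rate falls with risk.

**Example: three groups.** Take the tables $e(0.2,0.2)$, $(0.24,0.01,0.51,0.24)$ and $e(0.8,0.8)$. Their outcome rates are $0.2$, $0.25$ and $0.8$, and their selection rates are $0.8$, $0.25$ and $0.2$. Every pair is compatible by Corollary 3.1.

Suppose one chain's hull contained all three. Applying $K\ge0$ to each point of the chain and the first and third tables confines the chain to $[0,0.2]^2\cup[0.2,0.8]^2\cup[0.8,1]^2$. On these squares $(1-h)g-11h(1-g)\le0.2$, as one checks at the corners. The second table has $c-11b=0.4$, a contradiction. ▲

The next result shows that adding tests on triples, quadruples, and so on never completes the list.

**Proposition 4.1.** *For every $n\ge3$, there are data with $|\mathcal M|=n$ under which the algorithm has private information although every $n-1$ of the tables are compatible.*

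### 4.2 The General Problem Is Hard

Proposition 4.1 leaves open an efficient global test, like the search for cycles in revealed preference theory. Unless $\mathrm P=\mathrm{NP}$, there is none.

**Proposition 4.2.** *There is a constant $\gamma$ such that, given rational data $P$, it is NP-hard to distinguish between the following cases.*

*i. The data are generated exactly by a model with a redundant algorithm and an independent, continuously distributed threshold.*

*ii. $D(P)\ge|\mathcal M|^{-\gamma}$.*

*This remains true when the groups have equal size, every pair of tables satisfies (1), and $\mathcal Q^{\mathrm{MC}}(P)$ is nonempty.*

Combined with Lemma 1, this gives a consequence for the value of AI assistance.

**Corollary 4.1.** *It is NP-hard to compute the sharp lower bound $\inf_{Q\in\mathcal Q^{\mathrm{MC}}(P)}\int_0^1G_t(Q)\,dt$ to within $|\mathcal M|^{-2\gamma}/5$.*

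The source of the difficulty is that all groups share one choice probability function. A group in which choices and outcomes are independent pins this function at one risk level. Between two such pins, the function can fall early or late, but it cannot do both. Another group may be explicable only if it falls early in at least one of three places. These requirements can encode a Boolean formula.

**Remark 4.1.** The hardness concerns fine tolerances. Rounding both coordinates to a grid of mesh $\varepsilon$ preserves chains and moves tables by $O(\varepsilon)$. Hence $D(P)$ can be approximated to within $O(\varepsilon)$ by solving one linear program for each of $2^{O(1/\varepsilon)}$ maximal chains in the grid.

## 5 Conclusion

An algorithm's superior performance does not show that it knows something the human does not. With two risk groups and a noisy threshold, condition (1) says exactly when the data support that inference. With many groups, the evidence can be spread across all of them, and finding it is computationally hard.

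Our analysis has limitations. It concerns the population distribution, so an application must also address sampling error and selective labels, and we have not applied it to the New York data. Noise is unrelated to the group and the outcome given the prediction, so a rejection could also reflect preferences that vary across groups. Finally, we do not know a closed form for three groups, or whether the general problem belongs to NP.

## A Proofs of the Main Results

### A.1 Proofs for Section 2

**Proof of Lemma 1.** We have $\int_0^1(t-x)_+\,dt=(1-x)^2/2$ and $E_Q[R\mid H]=H$, which give the equality.

For the inequality, keep the law of $(M,H,T)$ and redraw the outcome with conditional probability $H$. The new model has monotone choice behavior and a redundant algorithm. Under $Q$, the conditional probability of the outcome given $(M,H,T)$ is $R$. The two models are therefore at total variation distance $E_Q|R-H|$. Hence $D(P)\le E_Q|R-H|$, and Jensen's inequality finishes the proof. □

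**Proof of Lemma 2.** Under redundancy, $Y^*$ and $C$ are independent given $(M,H)$, so
$$p_m=E_Q\big[e(H,1-\rho_Q(H))\mid M=m\big].$$
The graph of $1-\rho_Q$ is a chain, so these tables are compatible. By Carathéodory's theorem, each table in a compatible family needs at most four points of the chain. Since being a chain is a closed condition, the compatible families form a compact set. Thus $D(P)=0$ implies compatibility.

Conversely, write the tables as mixtures over a finite chain $(h_1,g_1)\le\dots\le(h_n,g_n)$. The numbers $\tilde h_k=(1-\varepsilon)h_k+\varepsilon k/(n+1)$ are strictly increasing and lie in $(0,1)$. In each group, let $H=\tilde h_k$ with that group's weight on point $k$, and let the outcome occur with probability $H$. Choose an independent $T\in(0,1]$ with $\Pr(T<\tilde h_k)=g_k$ for every $k$. The algorithm is redundant, and the data converge to $P$ as $\varepsilon\to0$. □

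### A.2 Proofs for Section 3

Regard $K$ as a symmetric bilinear form on $\mathbb R^4$. Then $K(p,p)=2\kappa$ and
$$K\big(e(h,g),e(h',g')\big)=(h-h')(g-g'). \tag{A1}$$
Compatible tables therefore satisfy $\kappa,\kappa',K\ge0$. By definition, $L\ge K/2$.

Compatibility and (1) are both preserved by two symmetries. One exchanges the two tables. The other, *transposition*, exchanges $b$ with $c$ in both tables, and hence $h$ with $g$ and $B$ with $B'$.

Let $\Pi:=(ab'-a'b)(cd'-c'd)$. Expanding gives $\Pi=\kappa\kappa'-(A-B)(A'-B')$, and so
$$(A-B)^2-\Pi=K(A-B)-\kappa\kappa',\qquad (A'-B')^2-\Pi=K(A'-B')-\kappa\kappa'. \tag{A2}$$
In terms of the odds $u=h/(1-h)$ and $v=g/(1-g)$, the table $e(h,g)$ is proportional to $(1,u,v,uv)$. When $g=1$, it is proportional to $(0,0,1,u)$.

**Proof of Proposition 3.1: sufficiency.** Assume (1). By the symmetries, we may take $A\ge A'$ and $B\le B'$, so that $L=A-B$. From $\kappa,\kappa'\ge0$ and $AB'\ge A'B$,
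$$\frac ba\le\frac dc,\qquad \frac{b'}{a'}\le\frac{d'}{c'},\qquad \frac ba\cdot\frac dc\le\frac{b'}{a'}\cdot\frac{d'}{c'} .$$
These imply $b/a\le d'/c'$. If also $b'/a'\le d/c$, then the points $(\mu_1(m),0)$ and $(\mu_0(m),1)$ for the two groups form a chain whose hull contains both tables.

Otherwise $b/a\le d/c<b'/a'\le d'/c'$, so $L$, $ab'-a'b$ and $cd'-c'd$ are positive. Put
$$u_1=\frac ba,\qquad u_2=\frac{d'}{c'},\qquad v=\frac{cd'-c'd}{L},\qquad v'=\frac{L}{ab'-a'b}.$$
Direct substitution gives
$$p=a\,(1,u_1,v,u_1v)+\frac{c'\kappa}{L}\,(0,0,1,u_2),$$
$$p'=\frac{a\kappa'}{L}\,(1,u_1,0,0)+\frac{c'}{v'}\,(1,u_2,v',u_2v').$$
By (A2), $KL\ge\kappa\kappa'$ is equivalent to $v\le v'$. The points with odds $(u_1,0)$, $(u_1,v)$, $(u_2,v')$ and $(u_2,\infty)$ therefore form a chain. Lemma 2 gives $D(P)=0$. □

Necessity rests on two lemmas, in which tables may have zero entries. A *representation* of a compatible pair writes each table as a finite mixture, with positive weights, over points of a common chain.

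**Lemma A1.** *If a compatible pair has a representation in which one table uses at most two points, then $KL\ge\kappa\kappa'$.*

*Proof.* Shrinking the chain toward the center of the square and using continuity, we may assume that all points are interior. Write
$$p=\int(1,u,v,uv)\,dF,\qquad p'=\int(1,u',v',u'v')\,dF',$$
where $F'$ has masses $\omega_1,\omega_2$ at $(u_1,v_1)\le(u_2,v_2)$.

Suppose $KL<\kappa\kappa'$. Then $\kappa'=\omega_1\omega_2(u_2-u_1)(v_2-v_1)>0$. Define $n_{ij}:=\int(u-u_i)(v-v_j)\,dF$. The chain property gives $n_{11},n_{22}\ge0$, and the matrix $(n_{ij})$ has determinant $\kappa(u_2-u_1)(v_2-v_1)$. Thus
$$K=\omega_1n_{11}+\omega_2n_{22},\qquad \kappa\kappa'=\omega_1\omega_2(n_{11}n_{22}-n_{12}n_{21}).$$
If $n_{12}n_{21}\ge0$, then $\kappa\kappa'\le K^2/4\le KL$, a contradiction. Transposition exchanges $n_{12}$ and $n_{21}$, so we may assume $n_{12}>0$.

Consider the quadratic
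$$\begin{aligned}q(\zeta)&:=\iint(u'-u)(v-\zeta)(v'-\zeta)\,dF\,dF'\\&=(ab'-a'b)\zeta^2-\big[(A-B)-(A'-B')\big]\zeta+(cd'-c'd).\end{aligned}$$
The discriminants of $q(\zeta)-K\zeta$ and $q(\zeta)+K\zeta$ are four times the two quantities in (A2). Each of those is at most $KL-\kappa\kappa'<0$. The two quadratics thus have no real roots, and they agree at zero, so they have the same constant sign. Hence $|q(\zeta)|>K|\zeta|$ for all $\zeta$.

Now $q(v_2)=\omega_1(v_2-v_1)n_{12}$. The same argument applies to the transposed quadratic, whose value at $u_1$ is $-\omega_2(u_2-u_1)n_{12}$. It follows that
$$\omega_1n_{12}>K,\qquad \omega_2n_{12}>\frac{u_1}{u_2}K. \tag{A3}$$

Every point $(u,v)$ of the chain satisfies
$$(u-u_1)(v-v_2)\le(u-u_1)(v-v_1)+\frac{u_1}{u_2}(u-u_2)(v-v_2).$$
To see this, note that both terms on the right are nonnegative. Above $(u_2,v_2)$, the first term suffices. Between the two points, the left side is nonpositive. Below $(u_1,v_1)$, the second term suffices because $u_1-u\le(u_1/u_2)(u_2-u)$.

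Integrating gives $0<n_{12}\le n_{11}+(u_1/u_2)n_{22}$. Together with (A3),
$$Kn_{12}=n_{11}\,\omega_1n_{12}+n_{22}\,\omega_2n_{12}>K\Big(n_{11}+\frac{u_1}{u_2}n_{22}\Big)\ge Kn_{12},$$
a contradiction. □

Call a compatible pair $r\ne r'$ *maximal* if the segment $[r,r']$ is not properly contained in another segment with compatible endpoints.

**Lemma A2.** *A maximal pair has a representation in which one table uses at most two points.*

*Proof.* Suppose not. Call a representation *regular* if each table uses exactly three points, strictly increasing in both coordinates.

*Step 1: a regular representation exists.* Take a representation with the fewest points in total. Two points of the same table that share a coordinate could be merged into one point on the segment between them, preserving both the table and the chain. So each table's points are strictly increasing. Their tables are affinely independent, by the reduction in Carathéodory's theorem. A table using four points would be interior to a tetrahedron, and the segment could be extended. Each table therefore uses three.

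*Step 2: each table has two blocked directions.* Fix any regular representation, with points $x_1<x_2<x_3$ for $r$ and $y_1<y_2<y_3$ for $r'$. The tables $e(x_i)$ are not collinear, because by (A1) a proper mixture of two of them has positive determinant. Let $\ell\ne0$ be a linear functional vanishing on all three. If $\ell(r')=0$, the segment could be extended past $r$ within their triangle. So we may normalize $\ell(r')<0$. Put $f:=\ell\circ e$.

No sufficiently small move of one point $x_i$ to a point $\tilde x$ with $f(\tilde x)>0$ can preserve the chain. To see this, expand
$$e(\tilde x)=\sum_k\lambda_ke(x_k)-\varepsilon r',$$
where $\varepsilon>0$, $\lambda_i$ is near one, and the other $\lambda_k$ are near zero. Solve for $e(x_i)$ and substitute into the mixture for $r$. This writes $r$ as a mixture, with positive weights, of $r'$ and the tables of the three new points. The segment could then be extended past $r$.

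Write $x_i=(h_i,g_i)$. Since $f$ is affine in each coordinate, for $i\ne j$,
$$0=f(x_j)-f(x_i)=(h_j-h_i)\,\partial_hf(x_i)+(g_j-g_i)\,\partial_gf(x_j).$$
Hence the three values $\partial_gf(x_i)$ share one sign, and the three values $\partial_hf(x_i)$ have the opposite sign. They are nonzero, since otherwise $f\equiv0$.

Draw $h$ horizontally and $g$ vertically. Then either every $x_i$ is blocked from moving up and from moving left, or every $x_i$ is blocked from moving down and from moving right. The same alternative holds for the $y_j$.

*Step 3: the six points form a staircase.* Apart from the boundary of the square, a small move can be blocked only as follows:

- a move up, by a point at the same height and strictly to the right;
- a move down, by a point at the same height and strictly to the left;
- a move left, by a point directly below;
- a move right, by a point directly above.

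In each case the blocking point belongs to the other table.

The two tables cannot both be blocked upward. If they were, $x_2$ would have a $y_j$ to its right at the same height, which would in turn have a second $x_i$ at that height. Likewise, they cannot both be blocked downward. Relabel so that the $x_i$ are blocked up and left, and the $y_j$ down and right.

Call $x_iy_j$ a *horizontal link* if the two points have the same height and $x_i$ is strictly to the left. Call it a *vertical link* if $x_i$ is directly and strictly above $y_j$. The links of each kind form an order-preserving matching.

- Horizontal links cover $x_1,x_2,y_2,y_3$. They are therefore $\{x_1y_2,x_2y_3\}$ or all three pairs $x_iy_i$.
- Vertical links cover $x_2,x_3,y_1,y_2$. They are therefore $\{x_2y_1,x_3y_2\}$ or all three pairs $x_iy_i$.

In particular, *every regular representation has at least two pairs of points at equal heights.*

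The pair $x_1y_1$ cannot be a link of both kinds. Nor can there be exactly two links of each kind, since $x_1$ would then be strictly above and to the left of $y_1$. The two remaining cases are exchanged by transposing and swapping the tables. We may therefore assume that $x_i$ lies directly above $y_i$ at abscissa $h_i$ for all $i$, and that $x_i$ and $y_{i+1}$ have equal heights for $i=1,2$.

*Step 4: breaking a link.* Choose $k\in\mathbb R^3\setminus\{0\}$ with $\sum k_i=\sum k_ih_i=0$. Since the $h_i$ are distinct, every $k_i$ is nonzero. Let $\sigma_i>0$ be the unselected mass that $r$ places at $x_i$, and let $\tau_i>0$ be the selected mass that $r'$ places at $y_i$.

Replace these masses by $\sigma_i+\beta k_i$ and $\tau_i+\alpha k_i$, keeping the other masses and the $h_i$ fixed. The points move vertically, and both tables are unchanged. For $i=1,2$, the odds of the height of $x_i$, divided by the odds of the height of $y_{i+1}$, change from one to
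$$(1+\beta k_i/\sigma_i)(1+\alpha k_{i+1}/\tau_{i+1}).$$
Choose a small $(\alpha,\beta)\ne0$ with $\beta k_1/\sigma_1+\alpha k_2/\tau_2=0$. Reversing its sign if necessary, we also have $\beta k_2/\sigma_2+\alpha k_3/\tau_3\le0$. By the arithmetic-geometric mean inequality, the first ratio is now below one and the second is at most one.

All strict inequalities between heights persist. We have obtained a regular representation with at most one pair of points at equal heights, contradicting Step 3. □

**Proof of Proposition 3.1: necessity.** Let $p,p'$ be compatible. We know that $\kappa,\kappa',K\ge0$. If $p=p'$, then $KL=2\kappa^2$ and we are done.

Otherwise, by compactness, $[p,p']$ lies in the segment of a maximal pair $r,r'$:
$$p=(1-\lambda)r+\lambda r',\qquad p'=\lambda'r+(1-\lambda')r',$$
where $\lambda,\lambda'\ge0$ and $\theta:=1-\lambda-\lambda'>0$. By Lemmas A1 and A2, the pair $r,r'$ satisfies (1). It remains to transfer the inequality to $p,p'$.

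Among the bilinear forms $A-B$, $A-B'$, $A'-B$ and $A'-B'$, let $\Phi$ be one that equals $L$ at $(r,r')$. Its symmetric part is $K/2$. For any pair of tables, therefore,
$$K\Phi-\kappa\kappa'=\Phi^2-\Lambda,\qquad \Lambda(p,p'):=\Phi(p,p)\Phi(p',p')-\Phi(p,p')\Phi(p',p).$$
The change from $(r,r')$ to $(p,p')$ has determinant $\theta$. It multiplies $\Lambda$ by $\theta^2$ and the antisymmetric part of $\Phi$ by $\theta$. Moreover,
$$K(p,p')\ge(1-\lambda)(1-\lambda')K(r,r')\ge\theta K(r,r').$$
So $\Phi(p,p')\ge\theta\,\Phi(r,r')\ge0$, and the inequality $\Phi^2\ge\Lambda$ passes from $(r,r')$ to $(p,p')$. At $(p,p')$ we conclude that $KL\ge K\Phi\ge\kappa\kappa'$. □

**Proof of Corollary 3.1.** Expanding gives
$$K=\kappa+\kappa'-(\mu(m)-\mu(m'))(\pi(m)-\pi(m'))\ge\kappa+\kappa' .$$
Hence $KL\ge K^2/2\ge\kappa\kappa'$. □

### A.3 Proofs for Section 4

Fix a scale $Z>0$ and use the coordinates $s=Z(h+g)/2$ and $w=Z(g-h)/2$. Two points are ordered exactly when $|w-w'|\le|s-s'|$. A *curve* is the graph of a 1-Lipschitz function $w$ on $[0,Z]$ that vanishes at both ends. Every curve is a chain in the square, and every finite chain lies on a curve.

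Since $Z^2hg=s^2-w^2$, the means of $(s,\ s^2-w^2,\ w)$ under a mixture are affine coordinates for its table.

The *pin* at an interior point $(s_0,w_0)$ is the table of that point. Suppose a table in the hull of a curve is within total variation distance $\varepsilon$ of this pin. By (A1), that table has $K\ge0$ against the point $(s_0,w(s_0))$. The pin has $K=-(w(s_0)-w_0)^2/Z^2$ against the same point. The two values differ by at most $2\varepsilon$, so
$$|w(s_0)-w_0|\le Z\sqrt{2\varepsilon}. \tag{A4}$$

**Proof of Proposition 4.1.** Let $Z=n$, and take the pins at $(i,0)$ for $i=1,\dots,n-1$. Call the points $(i-\frac12,\frac12)$, $i=1,\dots,n$, the peaks. Their tables lie on a parabola in the plane where the third coordinate is $\frac12$, so their average is interior to the polygon they span. The $n$th table is this average with its third coordinate raised by a small $\delta>0$. Its entries are positive for small $\delta$, because the second peak is interior to the square.

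By (A4), a curve whose hull contains all the pins passes through them. It then has $w\le\frac12$ everywhere, so its hull omits the $n$th table.

Without the $n$th table, the curve $w\equiv0$ works. Without pin $i$, take the curve through the other pins, all the peaks, and $(i,1)$. Its hull contains a pyramid over the polygon, and hence contains the $n$th table when $\delta$ is small. □

**Proof of Proposition 4.2.** De Berg and Khosravi (2012) prove that satisfiability is NP-complete for formulas of the following kind. Each clause has at most three literals, all positive or all negative. The formula comes with a crossing-free drawing that has the variables on a line, the positive clauses above it, and the negative clauses below it.

Number the variables $1,\dots,n$ along the line. After propagating unit clauses, we may assume that $n\ge2$ and that each clause $J$ is a set of two or three variables. We use only one property of the drawing: there are no $i<j<k<l$ with $i,k$ in one clause and $j,l$ in another clause of the same sign.

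*Step 1: a quadratic for each clause.* Call $k<l$ a *chord* if both lie in some positive clause, and put $\chi_{kl}(x)=(x-k)(l-x)$. For a positive clause $J$, the property above implies that the numbers $\chi_{kl}(i)$, $i\in J$, do not take both strict signs. Let $\sigma_{J,kl}\in\{-1,0,1\}$ be the sign of their sum. With $W=10n^4$ and sums taken over chords, define
$$U_i=W-10\sum|\chi_{kl}(i)|,\qquad q_J(x)=W-10\sum\sigma_{J,kl}\,\chi_{kl}(x).$$
There are at most $n^2/2$ chords, and $|\chi_{kl}|\le n^2$ on $[0,n+1]$. So $U_i\in[W/2,W]$, and $q_J$ takes values in $[W/2,3W/2]$ on that interval. We claim that
$$q_J(i)=U_i\quad(i\in J),\qquad q_J(i)\ge U_i+10\quad(i\notin J). \tag{A5}$$
Each term $|\chi_{kl}(i)|-\sigma_{J,kl}\chi_{kl}(i)$ is a nonnegative integer and vanishes for $i\in J$. For $i\notin J$, some term is positive. If $J=\{k,l\}$, the chord $kl$ supplies it. If $J=\{j<k<l\}$, the chord $jl$ supplies it when $i\notin[j,l]$, and $jk$ or $kl$ does otherwise.

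Define $V_i$, and $q_J$ for negative clauses $J$, in the same way from the negative clauses.

*Step 2: the pins.* Let $Z=N(n+1)$, where the even integer $N>12W$ is fixed in Step 3. *Zone $i$* is the interval $|s-Ni|\le6W$. *Window $i$* is the subinterval $|s-Ni|\le(U_i+V_i)/2+10$.

Define a reference curve $w^0$ with integer breakpoints and slopes in $\{0,\pm\frac12\}$. It is zero outside the zones. In zone $i$ it rises to $U_i$, falls to $(U_i-V_i)/2$, stays at that height across the window, falls to $-V_i$, and returns to zero. These moves fit in the zone. Include the pin at $(s,w^0(s))$ for every integer $0<s<Z$ that is not interior to a window.

Each truth assignment defines an *assignment curve*. It agrees with $w^0$ outside the windows. On window $i$ it is a symmetric tent, with apex $U_i+9$ if variable $i$ is true and $-V_i-9$ if it is false. Its slopes lie strictly between $-1$ and $1$, and it passes through every pin.

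*Step 3: the clause tables.* Rescale the affine coordinates to $(\xi,\eta,w)$, where $\xi=s/N$ and $\eta=(s^2-w^2)/N^2$. Every assignment curve contains the points with $w=0$ and $\xi\in\{0,\frac12,\frac32\}$. In the $(\xi,\eta)$ plane they span a fixed triangle. Let $z^*$ be its centroid, and let $r_0>0$ be the radius of a disc about $z^*$ inside it.

Put $\theta=1/(4W)$. For each positive clause $J$, include the table with coordinates
$$\frac{1-\theta}{|J|}\sum_{i\in J}\big(i,\ i^2,\ U_i+3\big)+\theta\,(z^*,0).$$
For a negative clause, replace $U_i+3$ by $-V_i-3$. Give all groups equal weight.

Let $\hat q_J$ be the affine function with $\hat q_J(x,x^2)=q_J(x)$. Its coefficients are polynomially bounded in $n$. At any point with $|w|\le2W$, the pair $(\xi,\eta)$ is within $\mathrm{poly}(n)/N$ of $(\xi,\xi^2)$. In zone $i$ it is also within $\mathrm{poly}(n)/N$ of $(i,i^2)$. Fix $N$, polynomial in $n$, so large that these errors are at most $\theta r_0$ and change each $\hat q_J$ by at most $\frac12$. The construction takes polynomial time.

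*Step 4: a satisfied clause lies in the hull.* Suppose an assignment satisfies a positive clause $J$; negative clauses are symmetric. On the assignment curve, choose a point of height $U_i+3|J|\le U_i+9$ in the zone of one true variable $i\in J$. In the zone of each other $j\in J$, choose a point of height $U_j$.

The average of these points has third coordinate $|J|^{-1}\sum_{i\in J}(U_i+3)$. Its first two coordinates are within $\theta r_0$ of $|J|^{-1}\sum_{i\in J}(i,i^2)$. Give this average weight $1-\theta$, and give weight $\theta$ to a point of the disc about $z^*$ chosen to cancel the error. The result is exactly the clause table.

Each clause can be satisfied on its own, so its table is a mixture with positive weight on interior points and has positive entries. Any two clauses can be satisfied together, since each has at least two variables, so every pair of tables is compatible. The pooled table has determinant $\frac12|\mathcal M|^{-2}\sum_{m,m'}K(p_m,p_{m'})$. This is positive, because all terms are nonnegative and distinct pins give positive terms. The selected are thus less risky on average than the unselected, so $\mathcal Q^{\mathrm{MC}}(P)$ is nonempty by Corollary 2.1 of AHRS.

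If the formula is satisfiable, the hull of one assignment curve contains every table. That curve is the graph of a continuous increasing function $g(h)$ with $g(0)=0$ and $g(1)=1$. Let $T$ be independent with distribution function $g$. Draw $H$ in each group from its mixture, and let the outcome occur with probability $H$. This gives case (i).

*Step 5: approximate compatibility gives a satisfying assignment.* Suppose every table is within total variation distance $\varepsilon\le1/(8Z^2)$ of the hull of one curve $w$. By (A4), $|w-w^0|\le\frac12$ at the pins. Hence $|w-w^0|\le1$ outside the windows, and $-V_i-11\le w\le U_i+11$ on window $i$.

Declare variable $i$ true if $w>U_i$ somewhere on window $i$. In that case $w\ge-V_i$ throughout the window. Otherwise the variation of $w$ on the window would exceed $2(U_i+V_i)-1$, which is more than the window's length $U_i+V_i+20$.

Suppose a positive clause $J$ has no true variable. By (A5), $w\le q_J(i)+1$ on every zone $i$. Outside the zones, $w\le1\le q_J(\xi)$. So the affine function $w-\hat q_J(\xi,\eta)$ is at most $\frac32$ on the curve, and hence on its hull. At the clause table it equals
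$$3(1-\theta)-\theta\,\hat q_J(z^*)\ \ge\ 3(1-\theta)-\tfrac38\ >\ \tfrac52 .$$
As a function of a table's entries, it has polynomially bounded coefficients. This is a contradiction once $\varepsilon$ is a sufficiently small inverse polynomial in $n$. A negative clause with no false variable is excluded in the same way, with $-w$ in place of $w$.

If the formula is unsatisfiable, every curve therefore misses some table by more than $\varepsilon$. It follows that $D(P)\ge\varepsilon/|\mathcal M|$. Since $|\mathcal M|\ge n\ge2$, this gives case (ii) for a suitable constant $\gamma$. □

**Proof of Corollary 4.1.** In case (i) of Proposition 4.2, the infimum is zero. In case (ii), it is at least $|\mathcal M|^{-2\gamma}/2$ by Lemma 1. An approximation to within $|\mathcal M|^{-2\gamma}/5$ distinguishes the two cases. □
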